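# A short proof of quasi-sure duality for multi-dimensional martingale optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** De March [5] proved, under a compactness assumption, that the quasi-sure dual of the martingale optimal transport problem in $\mathbb R^d$ has no gap for every nonnegative upper semianalytic cost, and is attained when finite. We give a short proof of this theorem, with the same assumption and the same dual class. The compactness theory on relative faces of De March & Touzi [6] is replaced by one $L^1$ estimate on trading strategies. The transfinite gluing of convex functions across irreducible components is replaced by the extension of one linear form.

## 1 Introduction

Martingale optimal transport comes from model-free finance. Following the work of Hobson [9] on robust hedging, it was formulated by Beiglböck, Henry-Labordère & Penkner [1] and by Galichon, Henry-Labordère & Touzi [7]. One maximizes the expectation of a cost over the martingale couplings of two probabilities $\mu,\nu$ on $\mathbb R^d$. By Strassen [18], such couplings exist exactly when $\mu$ and $\nu$ are in convex order.

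The dual problem asks for the cheapest superhedge. For upper semicontinuous costs the two values agree, see [1] and Zaev [20], but the dual need not be attained. For measurable costs there can be a gap. On the line, Beiglböck, Nutz & Touzi [3] removed both defects, using the decomposition of Beiglböck & Juillet [2]. They require superhedging only quasi surely, and integrability of the dual functions only up to a moderator.

In higher dimension, decompositions were obtained by Ghoussoub, Kim & Lim [8], De March & Touzi [6], and Obłój & Siorpaes [15]. De March [5] then extended the theorem of [3] to $\mathbb R^d$. The attainment results of Lim [14] and Che, Lim & Sun [4] concern a different problem, in which only one-dimensional marginals are prescribed.

Our aim is to simplify the proof in [5], which is the only one we know of. It has two long parts, and we replace both.

* It starts from a duality theorem of [6], which rests on a theory of convergence of convex functions on the relative faces of their domains. We observe instead that a trading strategy, multiplied by a fixed matrix field, is bounded in $L^1(\mu)$ by twice the price of the hedge. Komlós' theorem then handles the strategies together with the static positions.
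* It builds the moderator on each component and then matches the pieces along their interfaces. This takes nine lemmas and a transfinite induction [5, Lemmas 5.7–5.15]. We obtain the moderator on all of $\mathbb R^d$ by a few lines of linear algebra, in which the components do not appear.

Several ideas are borrowed. Combining a closedness result with Choquet's theorem is the scheme of Kellerer [12] and of [3]. The use of Komlós' theorem and the extraction of a convex moderator follow [3], and the minimax step follows [1, 20]. Projecting a strategy on the span of the increments is a familiar device of arbitrage theory, see Schachermayer [16]. Our linear algebra is the martingale analogue of an argument of Ismailov [10, Lemma 2.2] on linear superpositions; a related orthogonality argument treats finitely many components in [5, Lemma 5.14]. In Subsection 4.3, the iteration over exceptional sets and the exchanges of competitors are adapted from [5]. We take definitions from [5, 6], but our proof invokes none of their results.

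Section 2 sets up the dual problem, Section 3 states the theorem, and Section 4 proves it.

**Notation.** We work in ZFC. Let $X,Y$ be the coordinates of $\Omega:=\mathbb R^d\times\mathbb R^d$. For real functions $\varphi,\psi,f$ and vector fields $h,p$ on $\mathbb R^d$, put
$$\varphi\oplus\psi:=\varphi(X)+\psi(Y),\qquad h^\otimes:=h(X)\cdot(Y-X),\qquad \mathbf T_pf:=f(Y)-f(X)-p^\otimes .$$
The section of $A\subset\Omega$ at $x$ is $A_x$, and $\operatorname{dom}\theta:=\{\theta<\infty\}$. We write conv, aff, cl and ri for convex hull, affine hull, closure and relative interior, and $\partial A:=\operatorname{cl}A\setminus\operatorname{ri}A$.

Integrals are written $\mathbb P[u]$, and $\mathbb P_x$ is a Borel version of the law of $Y$ given $X=x$. The symbols $N_\mu,N_\nu$ always denote Borel null sets of $\mu,\nu$. Elements of $L^1_+$ are finite, nonnegative, integrable Borel functions. For convex $f:\mathbb R^d\to\mathbb R$, $\partial f$ is the nonempty set of Borel selections of the subdifferential. Finally, $\mathcal U$ is the set of bounded, nonnegative, upper semicontinuous functions on $\Omega$.

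## 2 The relaxed dual problem

### 2.1 Preliminaries

Fix probabilities $\mu,\nu$ with finite first moments, in convex order. Let $\mathcal M$ be the set of their couplings $\mathbb P$ with $\mathbb P[Y|X]=X$. A set is *polar* if it is null for every $\mathbb P\in\mathcal M$, and *quasi surely* (q.s.) means outside a polar set. The primal value is
$$\mathbf S(c):=\sup_{\mathbb P\in\mathcal M}\mathbb P[c].$$

Let $\mathbb P\in\mathcal M$, and let $u,v$ be $\mathbb P$-measurable, each either nonnegative or integrable. For any map $h$, measurable or not,
$$u=v+h^\otimes\quad\mathbb P\text{-a.s.}\qquad\Longrightarrow\qquad \mathbb P[u]=\mathbb P[v].\tag{2.1}$$
Indeed, $u(x,\cdot)$ and $v(x,\cdot)$ have the same $\mathbb P_x$-integral for $\mu$-a.e. $x$.

Two finitely supported probabilities on $\Omega$ are *competitors* if they have the same marginals and the same conditional mean of $Y$ given $X$. For example, if $\kappa,\kappa'$ are finitely supported probabilities on $\mathbb R^d$ with the same barycenter, then
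$$\tfrac12(\delta_x\otimes\kappa+\delta_{x'}\otimes\kappa')\quad\text{and}\quad\tfrac12(\delta_x\otimes\kappa'+\delta_{x'}\otimes\kappa)\quad\text{are competitors.}\tag{2.2}$$
A set $\Gamma\subset\Omega$ is *stable* ("martingale monotone" in [5]) if it carries all competitors of the finitely supported probabilities that it carries.

The dual class involves three set-valued maps from [6], which we now construct. Given countably many Borel sets $B\subset\Omega$, there is $\widehat{\mathbb P}\in\mathcal M$ such that, for each $B$ and each $\mathbb P\in\mathcal M$,
$$\mathbb P_x[B_x]>0\ \Longrightarrow\ \widehat{\mathbb P}_x[B_x]>0\qquad\text{for $\mu$-a.e. }x.$$
To see this, take for each $B$ a maximizing sequence of $\mathbb P\mapsto\mu\{x:\mathbb P_x[B_x]>0\}$. A mixture $\widehat{\mathbb P}$ of all these measures with positive weights attains all the suprema, and it suffices to compare it with $(\mathbb P+\widehat{\mathbb P})/2$.

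Apply this to the sets $\{Y\in U\}$, with $U$ an open rational ball. Choose the kernel so that every $\widehat{\mathbb P}_x$ has barycenter $x$, and put
$$I(x):=\operatorname{ri}\operatorname{conv}\operatorname{supp}\widehat{\mathbb P}_x .$$
This map is $\mu$-a.e. independent of the choices. We have $x\in I(x)$, and $Y\in\operatorname{cl}I(X)$ q.s.

Now add to the list the sets $\{Y\in U\cap\partial I(X)\}$, and the sets $\{Y=y\}$ for the atoms $y$ of $\nu$. With the resulting $\widehat{\mathbb P}$ and its version of $I$, put
$$\underline J(x):=I(x)\cup\{\text{common atoms of $\nu$ and }\widehat{\mathbb P}_x\},\qquad \bar J(x):=I(x)\cup\operatorname{cl}\operatorname{conv}\operatorname{supp}\big(\widehat{\mathbb P}_x|_{\partial I(x)}\big).$$
Then $\bar J(x)$ is a convex subset of $\operatorname{cl}I(x)$, and $Y\in\bar J(X)$ q.s. The graphs of $I$ and $\bar J$ are Borel. Indeed, the closed convex support of a Borel kernel has a Borel graph, and $y\in I(x)$ if and only if $y+(y-x)/n\in\operatorname{cl}I(x)$ for some $n\ge1$.

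### 2.2 Tangent convex functions

The definitions in the rest of this section are those of [5, Section 2].

**Definition 2.1.** Let $N$ be a Borel polar set disjoint from the diagonal. A universally measurable $\theta:\Omega\to[0,\infty]$ is *tangent convex with exceptional set $N$* if:

(i) for all $x$, $\theta(x,x)=0$ and $\theta(x,\cdot)$ satisfies the convexity inequality within $(N^c)_x$;

(ii) $\mathbb P'[\theta]\le\mathbb P[\theta]$ whenever $\mathbb P$ is finitely supported in $N^c$ and $\mathbb P'$ is a competitor of $\mathbb P$;

(iii) such a $\mathbb P'$ never has exactly one atom in $N$;

(iv) for some $N_\mu$, the set $A:=\{X\notin N_\mu,\ Y\in I(X)\}$ is disjoint from $N$, and $\mathbf 1_A\theta$ is finite and Borel.

These functions form a convex cone $\Theta$: for a sum, take the union of the exceptional sets and the union of the null sets in (iv). For $a\ge0$, this cone contains
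$$\mathcal T_a:=\{\mathbf T_pf:\ f\in L^1(\nu)\text{ finite and convex},\ \nu[f]-\mu[f]\le a,\ p\in\partial f\}.$$

**Definition 2.2.** For $\theta_n,\theta\in\Theta$, write $\theta_n\rightsquigarrow\theta$ if $\liminf_n\theta_n\le\theta$ and $\mathbb P[\theta]\le\limsup_n\mathbb P[\theta_n]$ for every probability $\mathbb P$ on $\Omega$. A subset of $\Theta$ is *semi-closed* if it is closed under $\rightsquigarrow$. Let $\widetilde{\mathcal T}_a$ be the smallest semi-closed set containing $\mathcal T_a$, and put
$$\widetilde{\mathcal T}:=\bigcup_{a\ge0}\widetilde{\mathcal T}_a,\qquad \|\theta\|:=\inf\{a:\theta\in\widetilde{\mathcal T}_a\}.$$

**Assumption 2.3.** Every sequence $(\theta_n)$ in $\widetilde{\mathcal T}_1$ satisfies $\theta_n\rightsquigarrow\theta$ for some $\theta\in\widetilde{\mathcal T}_1$.

**Lemma 2.4.** (i) *$\widetilde{\mathcal T}$ is a convex cone on which $\|\cdot\|$ is sublinear and $\mathbf S(\theta)\le\|\theta\|$.*

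(ii) *Let Assumption 2.3 hold, and let $\theta_n\in\widetilde{\mathcal T}$ with $a:=\liminf\|\theta_n\|<\infty$. Then some $\theta\in\widetilde{\mathcal T}$ satisfies $\|\theta\|\le a$ and $\liminf\theta_n\le\theta\le\limsup\theta_n$. In particular, $\widetilde{\mathcal T}$ contains the sum of any series of its elements whose norms are summable.*

**Proof.** (i) The set $\{\theta\in\Theta:\mathbf S(\theta)\le a\}$ is semi-closed, and contains $\mathcal T_a$ by (2.1). This gives the inequality. Multiplication by $\lambda>0$ preserves $\rightsquigarrow$, so $\lambda\widetilde{\mathcal T}_a=\widetilde{\mathcal T}_{\lambda a}$.

For $\theta'\in\Theta$, the set $\{\theta\in\Theta:\theta+\theta'\in\widetilde{\mathcal T}_{a+b}\}$ is semi-closed. Taking $\theta'\in\mathcal T_b$ gives $\widetilde{\mathcal T}_a+\mathcal T_b\subset\widetilde{\mathcal T}_{a+b}$. Taking next $\theta'\in\widetilde{\mathcal T}_a$ gives $\widetilde{\mathcal T}_a+\widetilde{\mathcal T}_b\subset\widetilde{\mathcal T}_{a+b}$. (This two-step argument is from [6].)

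(ii) Pass to a subsequence with $\|\theta_n\|\to a$. By scaling, the assumption gives $\theta$ with $\theta_n\rightsquigarrow\theta$. The same relation holds for every tail of the sequence, so $\theta\in\widetilde{\mathcal T}_b$ for all $b>a$. Testing with Dirac masses gives $\theta\le\limsup\theta_n$. For the last claim, consider the partial sums. $\square$

### 2.3 Structure of polar sets

Let $\theta\in\widetilde{\mathcal T}$ have exceptional set $N$. Given $\theta'\in\widetilde{\mathcal T}$ with $\theta'\ge\theta$, and null sets $N_\mu,N_\nu$, define for $x\notin N_\mu$
$$J(x):=\operatorname{conv}\big(\operatorname{dom}\theta'(x,\cdot)\setminus N_\nu\big)\cap\operatorname{aff}I(x),$$
$$J^\circ(x):=\{x\}\cup\big(J(x)\setminus N_\nu\big)\cup\bigcup_{x'\in J(x)\setminus N_\mu}I(x').$$

**Definition 2.5.** The set $D:=\{X\notin N_\mu,\ Y\in J^\circ(X)\}$ is a *canonical domain* if the following hold, for all $x,x'\notin N_\mu$:

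(a) $\{X\notin N_\mu,\ Y\in J(X)\setminus N_\nu\}$ is stable, is disjoint from $N$, and has polar complement;

(b) $J(x)=\operatorname{conv}(J(x)\setminus N_\nu)\subset\operatorname{dom}\theta(x,\cdot)$;

(c) $\underline J(x)\subset J^\circ(x)\subset J(x)\subset\bar J(x)$;

(d) if $I(x)\cap I(x')\neq\emptyset$, then each of $I,J,J^\circ$ takes the same value at $x$ and at $x'$.

These are the properties, listed in [5, Proposition 2.7], that define the class $\mathcal J^\circ(\mu,\nu)$. There the maps are also given values on $N_\mu$, which do not affect the dual problem. By (d), a point of $N_\mu$ lying in some $I(x')$ with $x'\notin N_\mu$ can be given the values at $x'$. Any other $x\in N_\mu$ is given the value $\{x\}$.

**Proposition 2.6.** *Under Assumption 2.3, every $\theta\in\widetilde{\mathcal T}$ with exceptional set $N$ has a canonical domain $D\subset N^c\cap\operatorname{dom}\theta$.*

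We prove this in Subsection 4.3.

### 2.4 Weakly convex functions

**Definition 2.7.** Write $\mathbf T_pf\approx\theta$ if $\theta\in\widetilde{\mathcal T}$ and $\mathbf T_pf=\theta$ on some canonical domain, except possibly for a $\mu$-null set of values of $x$. A function $f:\mathbb R^d\to\mathbb R$ is *weakly convex* if this holds for some $p:\mathbb R^d\to\mathbb R^d$ and some $\theta$. The set of such $p$ is denoted by $\partial^{\mu,\nu}f$.

No measurability of $f$ or $p$ is required. By (a), $\mathbf T_pf\approx\theta$ implies $\mathbf T_pf=\theta$ q.s.

**Proposition 2.8.** *Let $\theta\in\Theta$ have exceptional set $N$. There are $f:\mathbb R^d\to\mathbb R$ and $p:\mathbb R^d\to\mathbb R^d$ such that $\theta=\mathbf T_pf$ on all of $N^c\cap\operatorname{dom}\theta$.*

We prove this in Subsection 4.4. It does not need Assumption 2.3.

### 2.5 Extended integrals and problem formulation

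For weakly convex $f$ and $p\in\partial^{\mu,\nu}f$, put
$$\nu\underline\ominus\mu[f]:=\mathbf S(\mathbf T_pf),\qquad \nu\overline\ominus\mu[f]:=\inf\{\|\theta\|:\ \mathbf T_qf\approx\theta\text{ for some }q\}.$$
By (2.1), the first quantity does not depend on $p$. Lemma 2.4 (i) therefore gives
$$\nu\underline\ominus\mu[f]\le\nu\overline\ominus\mu[f].\tag{2.3}$$
When the two sides agree, their value is written $\nu\ominus\mu[f]$.

**Definition 2.9.** $\widehat{\mathbb L}$ is the set of triples $(\varphi,\psi,h)$ for which there are a weakly convex $f$, called a *moderator*, and $p\in\partial^{\mu,\nu}f$ such that
$$\varphi+f\in L^1_+(\mu),\qquad\psi-f\in L^1_+(\nu),\qquad h+p\text{ is Borel},\qquad \nu\underline\ominus\mu[f]=\nu\overline\ominus\mu[f]<\infty.$$
The price of such a triple is $\mu[\varphi]\oplus\nu[\psi]:=\mu[\varphi+f]+\nu[\psi-f]+\nu\ominus\mu[f]$.

For $c\ge0$, the quasi-sure dual problem is
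$$\mathbf I^{qs}(c):=\inf\big\{\mu[\varphi]\oplus\nu[\psi]:\ (\varphi,\psi,h)\in\widehat{\mathbb L},\ \ \varphi\oplus\psi+h^\otimes\ge c\ \text{ q.s.}\big\}.$$
For a feasible triple and any of its moderators,
$$\varphi\oplus\psi+h^\otimes=(\varphi+f)\oplus(\psi-f)+\mathbf T_pf+(h+p)^\otimes.\tag{2.4}$$
By (2.1), the price equals $\mathbf S(\varphi\oplus\psi+h^\otimes)$. Hence it does not depend on the moderator, and for universally measurable $c\ge0$,
$$\mathbf S(c)\le\mathbf I^{qs}(c).\tag{2.5}$$

## 3 Main result

### 3.1 Duality and attainability

A function $c$ is upper semianalytic if all the sets $\{c\ge a\}$ are analytic. The following is [5, Theorem 3.2].

**Theorem 3.1** (De March). *Suppose that Assumption 2.3 holds and that $c:\Omega\to[0,\infty]$ is upper semianalytic. Then:*

(i) *$\mathbf S(c)=\mathbf I^{qs}(c)$;*

(ii) *if this value is finite, the infimum defining $\mathbf I^{qs}(c)$ is attained.*

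We prove this in Subsection 4.2.

**Remark 3.2.** Proposition 2.6 serves only to match the exact dual class of [5]. If $\approx$ is taken to mean quasi-sure equality, Subsections 2.3 and 4.3 can be skipped.

### 3.2 On Assumption 2.3

Assumption 2.3 is part (i) of [5, Assumption 2.6]. Sufficient conditions are given in [5, Section 3.4]: $d\le2$; or $d=3$ with $\nu$ absolutely continuous; or the continuum hypothesis, in any dimension.

Part (ii) of that assumption asks that a family of components be well ordered. This is automatic in ZFC, so we omit it. Where [5] uses that well-ordering, we use the axiom of choice to extend a linear form.

## 4 Proof of the main result

Besides basic measure theory and convexity, we use four classical theorems.

* **Minimax** [17]. Let $K,C$ be convex subsets of topological vector spaces, with $K$ compact. If $F:K\times C\to\mathbb R$ is concave and upper semicontinuous on $K$, and convex and lower semicontinuous on $C$, then $\sup_K\inf_CF=\inf_C\sup_KF$.
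* **Kantorovich duality** [19, Theorem 5.10]. For lower semicontinuous $k\ge0$, the infimum of $\pi[k]$ over the couplings $\pi$ of $\mu,\nu$ equals the supremum of $\mu[u]+\nu[v]$ over bounded continuous $u,v$ with $u\oplus v\le k$.
* **Komlós' theorem** [13]. A bounded sequence in $L^1$ has a subsequence whose Cesàro means, and those of all its further subsequences, converge a.s. to an integrable function.
* **Choquet's theorem.** Let $\mathbf C:[0,\infty]^\Omega\to[0,\infty]$ be monotone, continuous along all increasing sequences, finite on $\mathcal U$, and continuous along decreasing sequences in $\mathcal U$. Then $\mathbf C(c)=\sup\{\mathbf C(g):g\in\mathcal U,\ g\le c\}$ for upper semianalytic $c\ge0$.

The last statement is the functional form used in [12, 3]. It follows from [11, Theorem 30.13], applied to the capacity $E\mapsto\mathbf C(\omega\mapsto\sup E_\omega)$ on $\Omega\times\mathbb R_+$, with $\sup\emptyset=0$.

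### 4.1 Moderated duality

Consider the sets
$$G(N_\mu,N_\nu):=\{X\notin N_\mu,\ Y\notin N_\nu,\ Y\in\operatorname{aff}I(X)\}.$$
They have polar complements, and a countable intersection of such sets has the same form.

For $\xi=(\varphi,\psi,h,\theta)$ with $\varphi\in L^1_+(\mu)$, $\psi\in L^1_+(\nu)$, $h$ Borel and $\theta\in\widetilde{\mathcal T}$, put
$$H_\xi:=\varphi\oplus\psi+h^\otimes+\theta,\qquad V(\xi):=\mu[\varphi]+\nu[\psi]+\|\theta\|.$$
For an arbitrary $c:\Omega\to[0,\infty]$, call $\xi$ a *hedge* of $c$ if $c\le H_\xi$ on some $G(N_\mu,N_\nu)$. Let $\mathbf I^{mod}(c)$ be the infimum of $V$ over the hedges of $c$, with $\inf\emptyset=\infty$.

**Theorem 4.1.** *Under Assumption 2.3, $\mathbf I^{mod}(c)=\mathbf S(c)$ for every upper semianalytic $c\ge0$, and the infimum is attained when finite.*

The strategies will be controlled through the Borel matrix field
$$\Sigma(x):=\int\frac{(y-x)(y-x)^{\top}}{1+|y-x|}\,\widehat{\mathbb P}_x(dy).$$
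This matrix is symmetric and nonnegative. Its kernel consists of the vectors orthogonal to $y-x$ for $\widehat{\mathbb P}_x$-a.e. $y$, so its range is $\operatorname{aff}I(x)-x$. Let $\Sigma^+$ be its pseudo-inverse, which is also Borel. Then $\Sigma^+\Sigma$ is the orthogonal projection on that range, and for every $h$,
$$h^\otimes=(\Sigma^+\Sigma h)^\otimes\quad\text{on }\{Y\in\operatorname{aff}I(X)\}.\tag{4.1}$$

**Lemma 4.2.** *Every hedge $\xi=(\varphi,\psi,h,\theta)$ satisfies*
$$\mathbf S(H_\xi)=\mu[\varphi]+\nu[\psi]+\mathbf S(\theta)\le V(\xi)\qquad\text{and}\qquad\mu\big[|\Sigma h|\big]\le2V(\xi).$$

**Proof.** We have $H_\xi\ge0$ q.s., so the first claim follows from (2.1) and Lemma 2.4 (i). For the same reason, $(h^\otimes)^-\le\varphi\oplus\psi+\theta$ q.s. By (2.1), the positive and negative parts of $h^\otimes$ have the same $\widehat{\mathbb P}$-integral. Hence
$$\mu\big[|\Sigma h|\big]\le\widehat{\mathbb P}\big[|h^\otimes|\big]=2\,\widehat{\mathbb P}\big[(h^\otimes)^-\big]\le2V(\xi).\qquad\square$$

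**Lemma 4.3.** *Let Assumption 2.3 hold. If $0\le c_n\uparrow c$ and $v:=\sup_n\mathbf I^{mod}(c_n)<\infty$, then $c$ has a hedge $\xi$ with $V(\xi)\le v$.*

**Proof.** Take hedges $\xi_n=(\varphi_n,\psi_n,h_n,\theta_n)$ of $c_n$ with $V(\xi_n)\le v+1/n$. The sequence $(\psi_n)$ is bounded in $L^1(\nu)$. By Lemma 4.2, $(\varphi_n,\Sigma h_n)$ is bounded in $L^1(\mu)$.

Apply Komlós' theorem to each coordinate in turn, and replace $\xi_n$ and $c_n$ by their Cesàro means along the resulting subsequence. We still have $c_n\to c$. By Lemma 2.4 (i), $\xi_n$ is still a hedge of $c_n$ and $\limsup V(\xi_n)\le v$. In addition,
$$\varphi_n\to\varphi\ \text{ and }\ \Sigma h_n\to g\quad\mu\text{-a.e.},\qquad\psi_n\to\psi\quad\nu\text{-a.e.},$$
with finite Borel limits and $\varphi,\psi\ge0$.

Put $h:=\Sigma^+g$. Lemma 2.4 (ii) gives $\theta\in\widetilde{\mathcal T}$ with $\theta\ge\liminf\theta_n$ and $\|\theta\|\le\liminf\|\theta_n\|$. Let $\xi:=(\varphi,\psi,h,\theta)$.

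Choose one set $G(N_\mu,N_\nu)$ on which the three convergences and all the inequalities $c_n\le H_{\xi_n}$ hold. On this set $h_n^\otimes\to h^\otimes$ by (4.1), so
$$c\le\varphi\oplus\psi+h^\otimes+\liminf\theta_n\le H_\xi .$$
Finally, Fatou's lemma gives $V(\xi)\le\liminf V(\xi_n)\le v$. $\square$

**Lemma 4.4.** *For $c\in\mathcal U$ and $\varepsilon>0$, there is a hedge $\xi$ with $c\le H_\xi$ on all of $\Omega$ and $V(\xi)\le\mathbf S(c)+\varepsilon$.*

**Proof.** The set $\Pi$ of all couplings of $\mu,\nu$ is convex and weakly compact. On it, $\pi\mapsto\pi[c]$ is upper semicontinuous. For $h\in C_b(\mathbb R^d,\mathbb R^d)$, the map $\pi\mapsto\pi[h^\otimes]$ is continuous, because the marginals are fixed and have first moments. The common zero set of these maps is $\mathcal M$, which is therefore compact. By the minimax theorem,
$$\mathbf S(c)=\sup_{\pi\in\Pi}\inf_{h\in C_b}\pi[c-h^\otimes]=\inf_{h\in C_b}\sup_{\pi\in\Pi}\pi[c-h^\otimes].$$
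Pick $h_0\in C_b$ for which the last supremum is less than $\mathbf S(c)+\varepsilon$. Apply Kantorovich duality to $C(1+|X|+|Y|)-c+h_0^\otimes$, which is nonnegative for a large constant $C$. This gives continuous $\varphi_0,\psi_0$ of linear growth with
$$\varphi_0\oplus\psi_0+h_0^\otimes\ge c\ge0,\qquad\mu[\varphi_0]+\nu[\psi_0]\le\mathbf S(c)+\varepsilon .$$
The function $f(y):=\sup_x\{-\varphi_0(x)-h_0(x)\cdot(y-x)\}$ is convex and satisfies $-\varphi_0\le f\le\psi_0$. Take $p\in\partial f$ and
$$\xi:=(\varphi_0+f,\ \psi_0-f,\ h_0+p,\ \mathbf T_pf).$$
Then $H_\xi=\varphi_0\oplus\psi_0+h_0^\otimes$. Since $\|\mathbf T_pf\|\le\nu[f]-\mu[f]$, we have $V(\xi)\le\mu[\varphi_0]+\nu[\psi_0]$. $\square$

**Proof of Theorem 4.1.** The functional $\mathbf I^{mod}$ is monotone, and continuous along increasing sequences by Lemma 4.3. It equals $\mathbf S$ on $\mathcal U$ by Lemmas 4.2 and 4.4.

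Let $g_n\downarrow g$ in $\mathcal U$, and put $s:=\inf_n\mathbf S(g_n)$. The sets $\{\mathbb P\in\mathcal M:\mathbb P[g_n]\ge s\}$ are nonempty, compact and decreasing. A common point satisfies $\mathbb P[g]\ge s$, so $\mathbf S(g_n)\downarrow\mathbf S(g)$.

Choquet's theorem thus applies and yields
$$\mathbf I^{mod}(c)=\sup\{\mathbf S(g):g\in\mathcal U,\ g\le c\}\le\mathbf S(c).$$
Lemma 4.2 gives the reverse inequality. Attainment is Lemma 4.3 with $c_n=c$. $\square$

### 4.2 Duality result

**Proof of Theorem 3.1.** By (2.5), we may assume $\mathbf S(c)<\infty$, and it suffices to find a feasible triple of price $\mathbf S(c)$.

Theorem 4.1 gives a hedge $\xi=(\bar\varphi,\bar\psi,\bar h,\theta)$ of $c$ with $V(\xi)=\mathbf S(c)\le\mathbf S(H_\xi)$. By Lemma 4.2, this forces $\mathbf S(\theta)=\|\theta\|$. Propositions 2.6 and 2.8 give $f,p$ with $\mathbf T_pf\approx\theta$. By (2.3),
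$$\mathbf S(\theta)=\nu\underline\ominus\mu[f]\le\nu\overline\ominus\mu[f]\le\|\theta\|,$$
so these four numbers are equal. Hence
$$(\varphi,\psi,h):=(\bar\varphi-f,\ \bar\psi+f,\ \bar h-p)$$
belongs to $\widehat{\mathbb L}$, with moderator $f$ and price $V(\xi)=\mathbf S(c)$. By (2.4), $\varphi\oplus\psi+h^\otimes=H_\xi\ge c$ q.s. $\square$

### 4.3 Structure of polar sets

**Proof of Proposition 2.6.** Throughout, $\kappa$ and $\kappa'$ are finitely supported probabilities on $\mathbb R^d$. The null sets constructed below may be taken to contain any prescribed ones.

*Step 1.* We find $\theta^*\in\widetilde{\mathcal T}$ and $N_\mu,N_\nu$ with the following property.

> **(F)** If $x\notin N_\mu$, and $\kappa$ is carried by $\operatorname{dom}\theta^*(x,\cdot)\setminus N_\nu$ with barycenter $b\in\operatorname{aff}I(x)$, then $\kappa$ is carried by $\operatorname{aff}I(x)$.

Let $\rho:=1\wedge\operatorname{dist}(Y,\operatorname{aff}I(X))$, which vanishes q.s. By Lusin's theorem, the projection $\Sigma^+\Sigma$ is continuous on compact sets $K_n$ with $\mu[K_n^c]\le2^{-n}$. Then $\mathbf 1_{K_n}(X)\rho\in\mathcal U$. Lemma 4.4 gives hedges $\xi_n=(\varphi_n,\psi_n,h_n,\theta_n)$ with $V(\xi_n)\le2^{-n}$ and $\mathbf 1_{K_n}(X)\rho\le H_{\xi_n}$ everywhere.

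By Lemma 2.4 (ii), $\theta^*:=\sum_n\theta_n\in\widetilde{\mathcal T}$. By summability and Lemma 4.2, every $x$ outside some $N_\mu$ lies in $K_n$ for all large $n$, and satisfies $\varphi_n(x)\to0$ and $\Sigma(x)h_n(x)\to0$. Likewise $\psi_n\to0$ outside some $N_\nu$. For $x,\kappa,b$ as in (F) and $n$ large,
$$\kappa[\rho(x,\cdot)]\le\varphi_n(x)+\kappa[\psi_n]+h_n^\otimes(x,b)+\kappa[\theta_n(x,\cdot)].$$
Each term on the right tends to $0$, the third by (4.1). This proves (F).

*Step 2.* We construct a stable set. Put $\vartheta_1:=\theta+\theta^*$, and choose for it an exceptional set $N_1\supset N$.

Given $\vartheta_k$ with exceptional set $N_k$, the set $B_k:=N_k\cup\{Y\notin\bar J(X)\}$ is Borel and polar. By Theorem 4.1, $\infty\mathbf 1_{B_k}$ has a hedge with $V=0$. Let $\vartheta_{k+1}$ be its last component. Then $\|\vartheta_{k+1}\|=0$. Since the other components are finite, $\vartheta_{k+1}=\infty$ on $B_k\cap G(N_\mu,N_\nu)$ for suitable null sets.

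Enlarge the null sets of Step 1 so that they serve for all $k$, and put
$$\theta':=\sum_{k\ge1}\vartheta_k\in\widetilde{\mathcal T},\qquad\Gamma:=G(N_\mu,N_\nu)\cap\operatorname{dom}\theta'.$$
Then $\Gamma$ is disjoint from every $B_k$, and its complement is polar because $\mathbf S(\theta')<\infty$. Enlarge $N_\mu$ once more, so that it contains the null set of Definition 2.1 (iv) for $\theta$, and so that $\widehat{\mathbb P}_x[\Gamma_x]=1$ for all $x\notin N_\mu$. This leaves the remaining sections of $\Gamma$ unchanged.

Summing Definition 2.1 (ii) over the $\vartheta_k$ shows that, for competitors $\mathbb P,\mathbb P'$,
$$\mathbb P\big[\Gamma\cup\{X=Y\}\big]=1\quad\Longrightarrow\quad\mathbb P'[\theta']\le\mathbb P[\theta']<\infty.\tag{4.2}$$
Suppose $\mathbb P[\Gamma]=1$. By (4.2) and the equality of marginals, $\mathbb P'$ is carried by $\operatorname{dom}\theta'\cap(N_\mu^c\times N_\nu^c)$. Each $\mathbb P'_x$ has the same barycenter as $\mathbb P_x$, and this point lies in $\operatorname{aff}I(x)$. So (F) gives $\mathbb P'[\Gamma]=1$, and $\Gamma$ is stable.

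*Step 3.* We check (a) and (b) for the maps $J,J^\circ$ built from $\theta',N_\mu,N_\nu$. Let $x\notin N_\mu$. By (F),
$$J(x)=\operatorname{conv}\Gamma_x .$$
Thus any $y\in J(x)$ is the barycenter of some $\kappa$ on $\Gamma_x$. Applying (4.2) to the pair (2.2) with $x'=y$ and $\kappa'=\delta_y$ gives $\theta'(x,y)<\infty$. Hence $J(x)\subset\operatorname{dom}\theta'(x,\cdot)$ and $J(x)\setminus N_\nu=\Gamma_x$. Properties (a) and (b) follow.

*Step 4.* We check (c) and (d). Since $\bar J(x)$ is convex and contains $\Gamma_x$, we have $J(x)\subset\bar J(x)\subset\operatorname{cl}I(x)$. Together with $\widehat{\mathbb P}_x[\Gamma_x]=1$, this gives $\operatorname{cl}J(x)=\operatorname{cl}I(x)$, and so $\operatorname{ri}J(x)=I(x)$.

In particular, $x'=x$ occurs in the union defining $J^\circ(x)$. So $J^\circ(x)$ contains $I(x)$ and is determined by $J(x)$. It also contains the atoms of $\widehat{\mathbb P}_x$, which lie in $\Gamma_x$. Hence $\underline J(x)\subset J^\circ(x)$.

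Next, for $x,x'\notin N_\mu$,
$$I(x')\cap J(x)\ne\emptyset\quad\Longrightarrow\quad\Gamma_{x'}\subset\Gamma_x.\tag{4.3}$$
Indeed, take $y$ in the intersection and $z\in\Gamma_{x'}$. Since $y\in\operatorname{ri}\operatorname{conv}\Gamma_{x'}$, it is the barycenter of some $\kappa'$ on $\Gamma_{x'}$ that charges $z$. It is also the barycenter of some $\kappa$ on $\Gamma_x$. By (2.2) and stability, $z\in\Gamma_x$.

Applying (4.3) in both directions gives (d). Applying it to $x'\in J(x)\setminus N_\mu$ gives $I(x')\subset J(x)$. So $J^\circ(x)\subset J(x)$, which completes (c).

*Step 5.* By (b) and (c), $D\subset\operatorname{dom}\theta$. It remains to show that a point $(x,y)\in D\setminus\Gamma$ is not in $N$.

For such a point, $y\in I(x')$ for some $x'\in J(x)\setminus N_\mu$. Definition 2.1 (iv) gives $(x',y)\notin N$. Write $y$ as the barycenter of some $\kappa$ on $\Gamma_{x'}$, which is contained in $\Gamma_x$ by (4.3). In (2.2) with $\kappa'=\delta_y$, the first measure is carried by $N^c$, and $(x,y)$ is the only atom of the second that could lie in $N$. By Definition 2.1 (iii), it does not. $\square$

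### 4.4 Construction of the weakly convex functions

**Proof of Proposition 2.8.** Let $E:=N^c\cap\operatorname{dom}\theta$, which contains the diagonal. Let $W$ be the vector space of finitely supported maps $\mathbb R^d\to\mathbb R\times\mathbb R\times\mathbb R^d$. For a finitely supported signed measure $\sigma$ on $E$, define $L\sigma\in W$ by
$$L\sigma(z):=\Big(\sigma[X=z],\ \ \sigma[Y=z],\ \ \sigma\big[(Y-X)\mathbf 1_{\{X=z\}}\big]\Big).$$
If $L\sigma=0$ and $\sigma\ne0$, then $\sigma^+$ and $\sigma^-$ have the same mass, and after normalization they are competitors carried by $E$. Definition 2.1 (ii), used in both directions, gives $\sigma[\theta]=0$.

Therefore $L\sigma\mapsto\sigma[\theta]$ is a well-defined linear form on the range of $L$. Extend it linearly to $W$. Every linear form on $W$ can be written as $w\mapsto\sum_z w(z)\cdot\big(g(z),f(z),-p(z)\big)$ for some functions $g,f,p$ on $\mathbb R^d$. Taking $\sigma=\delta_{(x,y)}$, we obtain
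$$\theta(x,y)=g(x)+f(y)-p(x)\cdot(y-x)\qquad\text{for all }(x,y)\in E.$$
On the diagonal this reads $g=-f$. Hence $\theta=\mathbf T_pf$ on $E$. $\square$
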